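# Prior Knowledge of Prediction Error Can Improve the Rate of Valid Inference on Smooth Functionals of a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) corrects machine learning predictions by estimating their bias, called the rectifier. A prior on a scalar rectifier shortens valid confidence intervals by at most a constant factor. We show that it can improve their rate when the target is a smooth function of a $d$-dimensional rectifier. We work in a Gaussian model with $n$ labels, targets of Hölder smoothness $s\ge1$, and a confidence level above one half at every value of the rectifier.

If $s\le2$ or $d\le n$, then for **every** prior the shortest expected length, for the hardest target, is bounded above and below by constant multiples of
$$n^{-1/2}+\min(1,\sqrt d/n)^{s/2}+\mathsf B.$$
Here $\mathsf B$ is the Bayes risk of estimating the whole rectifier under truncated $s$-th power loss, with $n/2$ labels in the upper bound and $3n$ in the lower bound. For centred isotropic Gaussian priors of total variance at most one, we find the rate for all $s$, $d$ and $n$. When $s=2$, accurate predictions extend root-$n$ inference from $d\lesssim\sqrt n$ to $d\lesssim n$. The proof also extends the minimax lower bounds for smooth functionals to arbitrary parameter sets.

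## 1. Introduction

Prediction-powered inference (Angelopoulos et al., 2023a) combines a few labels with many predictions, and remains valid however poor the predictions are. Cortinovis and Caron (2025) pointed out that an analyst who expects good predictions can use this belief without losing validity. Their method, FAB-PPI, puts a prior on the bias of the predictions and applies the frequentist, assisted by Bayes (FAB) construction of Pratt (1961). This raises a basic question: how much is such a prior worth?

To make the question precise, consider a generalised linear model with loss $\mathcal L_\theta(X,Y)=\psi(\theta^\top X)-Y\theta^\top X$, where $\theta\in\mathbb R^d$, and a predictor $f$. The population minimiser $\theta^\star$ solves $m_{\theta^\star}+\Delta=0$, where
$$m_\theta=\mathbb E[(\psi'(\theta^\top X)-f(X))X],\qquad \Delta=\mathbb E[(f(X)-Y)X].\tag{1}$$
Abundant unlabelled data determine the map $\theta\mapsto m_\theta$, so only the rectifier $\Delta$ must be learned from the $n$ labels. A single coefficient of $\theta^\star$ is therefore a known nonlinear function $g(\Delta)$ of an unknown mean vector.

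For fixed $d$, such a target is locally linear, and a prior affects only constants. For large $d$, the nonlinear remainder can dominate. A good prior suggests where to expand $g$, and the labels are then needed only to check that suggestion. Checking has a resolution of $\sqrt d/n$ in squared distance, whereas estimating has a resolution of $d/n$.

We study the interval built on this observation, which we call certified FAB-PPI. In the Gaussian model of Section 3, it is:

- **Valid**, in finite samples, for every prior and every rectifier;
- **Efficient**, since for $s=2$ and $d=n$ it has length $O(n^{-1/2})$ when $\|\Delta\|\le n^{-1/4}$, whereas a diffuse prior forces length of order one for the hardest target;
- **Rate-optimal for every prior**, in the worst case over targets and up to a constant factor in the sample size, when $s\le2$ or $d\le n$.

The last property is the main result. It says that, for the hardest target, a prior helps only to the extent that it helps to estimate the entire rectifier.

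Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the method and the theorems, Section 5 works out examples, and Section 6 discusses limitations. Proofs are in the supplementary sections, prefixed with 'S'.

## 2. Related Work

FAB intervals originate with Pratt (1961) and were developed by Yu and Hoff (2018). Cortinovis and Caron (2025) combine them with PPI and with power tuning (Angelopoulos et al., 2023b), and handle vector rectifiers by a union bound. For linear functionals on symmetric convex classes, favourable parameter values give at most a constant gain (Low, 1997; Armstrong and Kolesár, 2018). You et al. (2026) obtain sharp constants for confidence balls that use possibly biased auxiliary studies.

Estimation of the hardest smooth functional goes back to Ibragimov et al. (1986) and Nemirovski (2000). On the unit ball of $\mathbb R^d$, Koltchinskii and Zhilova (2021) obtain the rate $n^{-1/2}+\min(1,d/n)^{s/2}$. Koltchinskii and Li (2023) give upper bounds in terms of a general pilot estimator. To our knowledge, matching lower bounds were available only for particular parameter sets, where bumps are placed on an explicit packing.

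Both ingredients of our upper bound are known. Unbiased estimation of a Taylor polynomial comes from the work just cited, and confidence bounds on the loss of a pilot come from Li (1989) and Robins and van der Vaart (2006). The advantage of verifying over learning also appears in Chiesa and Gur (2018) and Lee and Barber (2021). Liu et al. (2020) test for the bias left by a pilot, while Balakrishnan et al. (2023) derive limits when its accuracy is assumed.

The new part is the lower bound for an arbitrary prior. It combines a hard-core decomposition in the spirit of Impagliazzo (1995), an amplification step based on reverse hypercontractivity (Borell, 1982) and fractional posteriors (Zhang, 2006), and soft covering (Wyner, 1975; Han and Verdú, 1993).

## 3. Background

### 3.1. Gaussian Model for the Rectifier

FAB-PPI is built on a normal approximation to the estimated rectifier. After standardisation, this is the model
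$$W\sim P_\Delta=\mathcal N(\Delta,I_d/n),\qquad\Delta\in\mathbb R^d,\quad n\ge1.\tag{2}$$
Estimators and intervals may be randomised. By sufficiency, an observation with sample size $n_1+n_2$ can be split into independent observations with sample sizes $n_1$ and $n_2$.

Throughout, $s\ge1$ and $\alpha\in(0,1/2)$ are fixed. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$ and $\alpha$.

### 3.2. Smooth Targets

Let $k=\lceil s\rceil-1$. The class $\mathcal G_s$ consists of the $k$ times differentiable functions $g:\mathbb R^d\to[-1,1]$ such that, for all $x,y$,
$$\|D^jg(x)\|\le1\quad(j\le k),\qquad\|D^kg(x)-D^kg(y)\|\le\|x-y\|^{s-k}.$$
Derivatives are measured in the operator norm of multilinear forms.

For $s\ge2$, each such target is, up to a factor, a coefficient of a well-conditioned convex problem. To see this, let $A$ be the convex conjugate of
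$$A^*(\mu_0,\mu)=\tfrac12(\mu_0^2+\|\mu\|^2)+\tfrac14\sin(\mu_0)\,g(-\mu),$$
whose Hessian lies between $I/2$ and $3I/2$ almost everywhere. Take the loss $A(\theta)-\theta^\top Y$, labels $Y=(0,Y')$ with $Y'\sim\mathcal N(-\Delta,I_d)$, and $f=0$. Then (2) holds exactly, and the first coordinate of $\theta^\star=\nabla A^*(0,-\Delta)$ is $g(\Delta)/4$.

### 3.3. Bayes-Optimal Confidence Intervals

An interval $\mathcal C(W)$ is *valid on $K$* if $P_x(g(x)\in\mathcal C)\ge1-\alpha$ for all $x\in K$. It is *valid* if this holds for $K=\mathbb R^d$. For a prior probability measure $\pi$, the FAB length of the hardest target is
$$\mathsf L_n(\pi)=\sup_{g\in\mathcal G_s}\ \inf_{\mathcal C\text{ valid}}\int\mathbb E_x|\mathcal C|\,\pi(dx),$$
where the interval may depend on $g$ and $\pi$. We compare it with the Bayes risk for the whole vector,
$$\mathsf B_n(\pi)=\inf_{\widetilde\Delta}\int\mathbb E_x\min(\|\widetilde\Delta-x\|,1)^s\,\pi(dx).$$

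## 4. Certified FAB-PPI

### 4.1. Estimator and Confidence Interval

Set
$$\tau^2=2/n,\qquad\beta=\alpha/2,\qquad\omega_j=(d^{j-1}/n^j)^{1/2},\qquad\bar\omega=\max_{1\le j\le\max(k,1)}\omega_j.$$
If $s\le2$ or $d\le n$, then $\bar\omega=n^{-1/2}$.

**Algorithm 1.**

1. Split $W$ into independent $W',W''\sim\mathcal N(\Delta,\tau^2I_d)$.
2. Compute a pilot $a=\widetilde\Delta(W')$, for instance the Bayes estimator under $\pi$. Put $V=W''-a$.
3. Let $T$ be the Taylor polynomial of degree $k$ of $v\mapsto g(a+v)$ at zero. Put $\widehat g=\mathbb E_\xi\,T(V+\mathrm i\tau\xi)$, where $\xi\sim\mathcal N(0,I_d)$.
4. With $U=\|V\|^2-d\tau^2$, compute
$$R^2=2U_++2\tau^2\sqrt{2d/\beta}+4\tau^2/\beta.\tag{3}$$
5. Report $\mathcal C=[\widehat g\pm(7\bar\omega/\sqrt\beta+R^s)]$ if $R\le1$, and $[-1,1]$ otherwise.

For $s=2$, the estimator is simply $g(a)+\nabla g(a)^\top V$. The prior enters only through the pilot, and $R$ is an upper confidence bound on the pilot's error.

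### 4.2. Theoretical Properties

The first result is proved in Section S1.

**Proposition 4.1 (Coverage and length).** *For every $g\in\mathcal G_s$ and every pilot, Algorithm 1 is valid. For all $x\in\mathbb R^d$,*
$$\mathbb E_x|\mathcal C|\le C\left\{\bar\omega+\min(1,\sqrt d/n)^{s/2}+\mathbb E_x\min(\|a-x\|,1)^s\right\}.$$

The main theorem, proved in Section S2, shows that no other use of the prior does better.

**Theorem 4.2 (Value of an arbitrary prior).** *Let $\varrho=n^{-1/2}+\min(1,\sqrt d/n)^{s/2}$. For every $n$, $d$ and prior $\pi$ on $\mathbb R^d$,*
$$\mathsf L_n(\pi)\ge c\,\{\varrho+\mathsf B_{3n}(\pi)\}.$$
*If $s\le2$ or $d\le n$, then also*
$$\mathsf L_n(\pi)\le C\,\{\varrho+\mathsf B_{n/2}(\pi)\}.$$

The lower bound has three steps. First, an estimator that comes within distance of order $r$ with probability only $e^{-O(nr^2)}$ can be turned into one with error $O(r)$, using three times as many labels. Second, it follows that the Bayes risk is accounted for by pieces of the prior on which every estimator almost always fails. Third, each piece can be replaced by two well-separated discrete sets that generate nearly the same data. A smooth target takes different values on these sets, and a valid interval must usually contain both values.

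The same argument applies to point estimation. For a nonempty $K\subseteq\mathbb R^d$, define
$$\mathsf E_n(K)=\sup_{g\in\mathcal G_s}\inf_{\widehat g}\sup_{x\in K}\mathbb E_x|\widehat g-g(x)|,\qquad\mathsf M_n(K)=\inf_{\widetilde\Delta}\sup_{x\in K}\mathbb E_x\min(\|\widetilde\Delta-x\|,1)^s.$$

**Theorem 4.3 (Smooth functionals on an arbitrary set).** *For every $n$, $d$ and $K$,*
$$\mathsf E_n(K)\ge c\,\mathsf M_{3n}(K)-Cn^{-s/2}.$$
*If $s\le2$ or $d\le n$, then $\mathsf E_n(K)\le C\{n^{-1/2}+\mathsf M_{n/2}(K)\}$. If moreover $K$ is convex with diameter at least $n^{-1/2}$, then*
$$\mathsf E_n(K)\asymp n^{-1/2}+\mathsf M_n(K).$$

The proof is in Section S3. The unit ball gives the rate of Koltchinskii and Zhilova (2021). The lower bound applies equally to sparse vectors, low-rank matrices and shape constraints, and requires no packing construction.

When $s>2$ and $d>n$, further terms appear, so the restriction in the upper bound of Theorem 4.2 cannot simply be dropped. Section S4 identifies these terms for Gaussian priors.

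**Theorem 4.4 (All regimes under a Gaussian prior).** *Let $\pi_\varepsilon=\mathcal N(0,\varepsilon^2I_d/d)$ with $0\le\varepsilon\le1$. For every $n$ and $d$,*
$$\mathsf L_n(\pi_\varepsilon)\asymp n^{-1/2}+\min\Big(1,\frac{\sqrt d}n\Big)^{\min(s,2)/2}+\min\Big(\varepsilon^2,\frac dn\Big)^{s/2}+\sum_{j=3}^k\min(\varepsilon^j,\omega_j).$$

### 4.3. Certified FAB-PPI for Generalised Linear Models

With the pilot $a=0$ and $s=2$, neither normality nor sample splitting is needed. Return to (1), with $m_\theta$ known and $n\ge2$ iid labelled observations. Let $\theta^f$ solve $m_\theta=0$, and put
$$H_\theta=\nabla_\theta m_\theta,\qquad v=H_{\theta^f}^{-1}e_1,\qquad\xi_i=(f(X_i)-Y_i)X_i.$$
For any $\beta\in(0,1)$, define $R$ by (3) with $U=\sum_{i\ne l}\xi_i^\top\xi_l/(n(n-1))$.

**Proposition 4.5.** *Assume $\operatorname{cov}(\xi_1)\preceq I_d$. Assume also that, on the segment from $\theta^f$ to $\theta^\star$, $H_\theta\succeq\mu I_d$ and $H_\theta$ is $\kappa$-Lipschitz, for known $\mu,\kappa>0$. If $\mathcal R$ covers the scalar $v^\top\Delta$ with probability at least $1-\delta$, then*
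$$\theta^f_1-\mathcal R+\big[\pm\kappa R^2/(2\mu^3)\big]$$
*covers $\theta_1^\star$ with probability at least $1-\delta-\beta$. Moreover, $\mathbb ER^2\le C\{\|\Delta\|^2+\sqrt d/(n\beta)\}$ for a universal $C$.*

The proof is in Section S1. For logistic regression with $f\in[0,1]$, the covariance condition holds if $\mathbb E[XX^\top]\preceq I_d$, and one may take $\kappa=\sup_{\|u\|=1}\mathbb E|u^\top X|^3$.

The region $\mathcal R$ can be the scalar FAB-PPI region. Suppose that $\kappa/\mu^3$ is bounded, $d=o(n)$ and $\|\Delta\|=o(n^{-1/4})$. Letting $\beta\to0$ slowly then makes the added margin $o_P(n^{-1/2})$. No grid over $\theta$ and no union bound over coordinates is needed.

## 5. Examples

**Accurate predictions.** Under $\pi_\varepsilon$, the rectifier has norm about $\varepsilon$. For $s=2$, Theorem 4.4 gives the following comparison.

| Prediction error | Optimal length | Root-$n$ range |
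|---|---|---|
| $\varepsilon=1$ | $n^{-1/2}+\min(1,d/n)$ | $d\lesssim\sqrt n$ |
| $\varepsilon\le n^{-1/4}$ | $n^{-1/2}+\min(1,\sqrt d/n)$ | $d\lesssim n$ |

The gain therefore extends to biases much larger than the standard error $n^{-1/2}$.

**Occasional large errors.** Suppose that $\Delta$ has at most $q$ nonzero coordinates, of any size. Soft thresholding has mean squared error $O((q+1)\log(ed)/n)$ without knowledge of $q$ (Donoho and Johnstone, 1994). For $s\le2$, Proposition 4.1 and Jensen's inequality bound the expected length by
$$C\left[n^{-1/2}+\{(\sqrt d+q\log(ed))/n\}^{s/2}\right].$$
Up to $\sqrt d/\log(ed)$ gross errors thus cost nothing in rate.

**Independent horseshoes.** Suppose that the $\sqrt n\Delta_i$ are iid from a fixed nondegenerate law, as in multivariate FAB-PPI. For any estimator with sample size $3n$, the sum $\sum_i\min\{n(\widetilde\Delta_i-\Delta_i)^2,1\}$ is at most $d$. Its mean is at least $c'd$, where $c'>0$ is a one-dimensional Bayes risk. It is therefore at least $c'd/2$ with probability at least $c'/2$.

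By Theorem 4.2, $\mathsf L_n(\pi)$ is at least of order $n^{-1/2}+\min(1,d/n)^{s/2}$, with a constant depending on the law. Such a prior gives no gain in rate.

## 6. Discussion and Extensions

When $s\le2$ or $d\le n$, the Bayes estimation error determines what a prior is worth for valid inference on smooth targets. The problem of choosing a prior for FAB-PPI then reduces, at the level of rates, to a familiar estimation problem.

The results have several limitations. The lower bounds concern intervals in model (2) and the hardest target, which may depend on $n$, $d$ and $\pi$. A particular target can be easier. The two bounds of Theorem 4.2 differ in order if the Bayes risk falls abruptly between sample sizes $n/2$ and $3n$. The constants in Algorithm 1 are conservative, and we have not evaluated it numerically.

We do not treat a finite unlabelled sample. The sharp rate for general priors with $s>2$ and $d>n$ also remains open.

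---

# Supplementary Material

Write $p_x$ for the density of $P_x$, $P_\nu=\int P_x\,\nu(dx)$ for the marginal under a prior $\nu$, and $B(x,r)$ for a closed ball.

## S1. Propositions 4.1 and 4.5: Coverage and Length

**Lemma S1.1.** *If $U$ has mean $\|h\|^2$ and variance at most $2d\tau^4+4\tau^2\|h\|^2$, then the radius (3) satisfies $\Pr(\|h\|\le R)\ge1-\beta$.*

*Proof.* By Chebyshev's inequality, with probability at least $1-\beta$,
$$\|h\|^2\le U+\tau^2\sqrt{2d/\beta}+2\tau\|h\|/\sqrt\beta.$$
Bound the last term by $\|h\|^2/2+2\tau^2/\beta$ and rearrange. ∎

**Proof of Proposition 4.1.** Condition on $a$. Put $h=x-a$, so that $V=h+\tau Z$ with $Z$ standard normal. Taylor's theorem gives $|g(x)-T(h)|\le\|h\|^s$. Expanding $T$ at $h$ gives
$$\widehat g-T(h)=\sum_{j=1}^k\frac{\tau^j}{j!}\big\langle D^jT(h),\ \mathbb E_\xi(Z+\mathrm i\xi)^{\otimes j}\big\rangle.$$
The expectations on the right are the Hermite tensors of $Z$. The terms are therefore centred and orthogonal, with variances $\tau^{2j}\|D^jT(h)\|_{\rm HS}^2/j!$.

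A $j$-linear form satisfies $\|A\|_{\rm HS}^2\le d^{j-1}\|A\|^2$. If $\|h\|\le1$, then $\|D^jT(h)\|\le e$, and hence
$$\mathbb E(\widehat g-T(h))^2\le e^2\sum_{j=1}^k\frac{2^j\omega_j^2}{j!}\le49\,\bar\omega^2.\tag{S1}$$

The statistic $U$ satisfies the hypothesis of Lemma S1.1. If $\|h\|\le1$, coverage follows from that lemma, Chebyshev's inequality applied to (S1), and a union bound. If $\|h\|>1$, then $\mathcal C=[-1,1]$ on the event $\|h\|\le R$.

For the length, we have $|\mathcal C|\le14\bar\omega/\sqrt\beta+2\min(R,1)^s$. Also,
$$U_+\le2\|h\|^2+\tau^2N^2+\tau^2\big|\|Z\|^2-d\big|,$$
where $N$ is the standard normal component of $Z$ along $h$. Thus $R^2\le4\|h\|^2+\zeta\sqrt d/n$, where $\zeta\ge0$ and $\mathbb E(1+\zeta)^{s/2}\le C$. Taking expectations gives the bound. ∎

**Proof of Proposition 4.5.** Put $b=\theta^\star-\theta^f$. The lower bound on $H_\theta$ gives $\|b\|\le\|\Delta\|/\mu$ and $\|v\|\le1/\mu$. The Lipschitz condition gives $\|\Delta+H_{\theta^f}b\|\le\kappa\|b\|^2/2$. Hence
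$$|\theta_1^\star-\theta_1^f+v^\top\Delta|\le\kappa\|\Delta\|^2/(2\mu^3).$$

With $\Sigma=\operatorname{cov}(\xi_1)$, the statistic $U$ has mean $\|\Delta\|^2$ and variance
$$\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}+\frac{4\Delta^\top\Sigma\Delta}n\le2d\tau^4+4\tau^2\|\Delta\|^2.$$
Lemma S1.1 and a union bound give the coverage. The bound on $\mathbb ER^2$ follows from $\mathbb EU_+\le\|\Delta\|^2+\operatorname{var}(U)^{1/2}$. ∎

## S2. Theorem 4.2: Value of an Arbitrary Prior

The upper bound is Proposition 4.1 with pilots approaching the Bayes risk. For the lower bound, set
$$\gamma=1-2\alpha,\qquad\delta=\gamma/40,\qquad t_0=5\log(1/\delta)>4.$$
We use the following consequence of the Cauchy–Schwarz inequality. For measurable $0\le\varphi\le1$,
$$(\mathbb E_{x'}\varphi)^2\le e^{n\|x-x'\|^2}\,\mathbb E_x\varphi.\tag{S2}$$

Call a prior $\nu$ **$r$-hard** if every estimator with sample size $n$ satisfies
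$$\int P_x(\|\widetilde\Delta-x\|\le2r)\,\nu(dx)\le e^{-6nr^2}.$$

### S2.1. Amplifying a Small Probability of Success

**Lemma S2.1.** *For every estimator $\widetilde\Delta$ with sample size $n$, there is an estimator $\widehat\Delta$ with sample size $3n$ such that, for all $x$ and $r$ with $t=nr^2\ge1$,*
$$P_x(\|\widetilde\Delta-x\|\le2r)\ge e^{-14t}\quad\Longrightarrow\quad\mathbb E_x\|\widehat\Delta-x\|^s\le Cr^s.$$

*Proof.* Split the data into $W'=x+Z'/\sqrt{2n}$ and an independent $W''\sim P_x$. Let $Q$ be the conditional law, given $W'$, of $\widetilde\Delta(W'+\xi/\sqrt{2n})$, where $\xi$ is an independent standard normal vector. Draw $\widehat\Delta$ from the probability measure proportional to $p_a(W'')^{1/2}Q(da)$. This rule involves neither $x$ nor $r$.

We first show that $Q$ gives enough mass to $B(x,2r)$. Write $H(Z')=Q(B(x,2r))$ and $\eta=e^{-14t}/2$. Since $W'+\xi/\sqrt{2n}\sim P_x$, we have $\mathbb EH\ge2\eta$. The set $A=\{z:H(z)\ge\eta\}$ therefore has standard Gaussian measure at least $\eta$.

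The function $H$ has the form $H(z)=\mathbb E\varphi(z+\xi)$ with $0\le\varphi\le1$. So (S2), with unit variance, gives $H(z)\ge\eta^2e^{-\operatorname{dist}(z,A)^2}$. Maurey's (1991) inequality states that $\mathbb E\,e^{\operatorname{dist}(Z',A)^2/4}\le1/\Pr(Z'\in A)$. Consequently,
$$\mathbb EH^{-1/4}\le\eta^{-3/2}\le3e^{21t}.$$

Next, let $\lambda(a)=(p_a(W'')/p_x(W''))^{1/2}$ and $D=\int\lambda\,dQ$. Gaussian integration gives
$$\mathbb E\lambda(a)=e^{-n\|a-x\|^2/8},\qquad\mathbb E\lambda(a)^{-1}=e^{3n\|a-x\|^2/8}.$$
Put $F=e^{n\|\widehat\Delta-x\|^2/8}$. The first identity yields $\mathbb E[FD]=1$. The second, together with Jensen's inequality for $Q$ conditioned on $B(x,2r)$, yields $\mathbb E[H/D]\le e^{3t/2}$.

Apply Markov's inequality to each factor of $F=(FD)(H/D)(1/H)$. For $u\ge0$, this gives
$$\Pr\big(n\|\widehat\Delta-x\|^2/8>86t+6u\big)\le5e^{-u}.$$
Integrating this tail and using $t\ge1$ proves the lemma. ∎

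### S2.2. Decomposing the Prior into Hard Pieces

**Lemma S2.2.** *Let $S$ be a Borel set and $t=nr^2\ge t_0$. There is a Borel partition $S=H\cup S'$ such that:*

1. *either $\pi(H)\le e^{-t}$, or $\pi(\cdot\mid H)$ is $r$-hard;*
2. *some estimator satisfies $P_x(\|\widetilde\Delta-x\|\le2r)\ge e^{-13t}$ for all $x\in S'$.*

*Proof.* Put $\eta=e^{-6t}/2$ and start with $H=S$. If property 1 fails, some estimator has average success probability above $2\eta$ on $H$. The points of $H$ at which its success probability is at least $\eta$ then have conditional mass at least $\eta$. Move these points to $S'$ and repeat.

After $M$ steps, $\pi(H)\le e^{-M\eta}$. The process therefore stops within $\lceil t/\eta\rceil\le2t/\eta$ steps. Choose uniformly at random among the estimators found. At every point of $S'$, this mixture succeeds with probability at least $\eta^2/(2t)=e^{-12t}/(8t)\ge e^{-13t}$. ∎

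**Lemma S2.3.** *Let $r_j=2^j\sqrt{t_0/n}$. For every prior $\pi$, there are a finite set $\mathcal J\subseteq\{j\ge0:r_j\le1\}$ and disjoint Borel sets $(H_j)_{j\in\mathcal J}$ such that $\pi(\cdot\mid H_j)$ is $r_j$-hard and*
$$\mathsf B_{3n}(\pi)\le Cn^{-s/2}+C\sum_{j\in\mathcal J}\pi(H_j)\,r_j^s.$$

*Proof.* If $r_0>1$, take $\mathcal J$ empty and use $\mathsf B_{3n}\le1$. Otherwise, let $J$ be the largest index with $r_J\le1$, and put $t_j=nr_j^2$.

Start from $S_{J+1}=\mathbb R^d$. For $j=J,\dots,0$, apply Lemma S2.2 at radius $r_j$ to write $S_{j+1}=H_j\cup S_j$, with associated estimator $\widetilde\Delta_j$. Mix these estimators, giving $\widetilde\Delta_j$ probability at least $2^{-j-1}\ge e^{-t_j}$.

Lemma S2.1, applied to the mixture, gives a single estimator whose risk is at most $Cr_j^s$ on $S_j$, for all $0\le j\le J$. Its truncated risk on $H_j$ is at most $C(2r_j)^s$. For $j<J$ this holds because $H_j\subseteq S_{j+1}$, and for $j=J$ because $2r_J>1$. Hence
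$$\mathsf B_{3n}(\pi)\le Cr_0^s+C\sum_{j=0}^J\pi(H_j)\,r_j^s.$$
Let $\mathcal J$ index the hard pieces. The other pieces contribute at most $C\sum_je^{-t_j}r_j^s\le Cn^{-s/2}$. ∎

### S2.3. Replacing a Hard Prior by a Separated Set

**Lemma S2.4.** *Let $\nu$ be $r$-hard, with $t=nr^2\ge t_0$, and let $m$ be the density of $P_\nu$. There are a positive function $w$ and a measure $\Lambda$, with $w\Lambda\le\nu$, such that $\Lambda(B(a,r))\le e^{-t}$ for all $a$, and a Poisson process $\Xi$ of intensity $\Lambda$ satisfies*
$$\mathbb E\Big\|\sum_{x\in\Xi}w(x)p_x-m\Big\|_1\le4\delta.$$

*Proof.* Put $\ell(x,y)=p_x(y)/m(y)$ and
$$q(x)=\inf\{u>0:P_x(\ell(x,W)>u)\le\delta\}\in(0,\infty).$$
Then $P_x(\ell(x,W)>q(x))\le\delta\le P_x(\ell(x,W)\ge q(x))$. Define $w=\delta^2/q$ and $\Lambda_0=\nu/w$.

*Separation.* Suppose $\|x-x'\|\le2r$. Applying (S2) to the event $\{\ell(x',W)\ge q(x')\}$ gives
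$$\mathbb E_x\ell(x',W)\ge\delta^2e^{-4t}q(x').$$
A draw from the posterior $\ell(x',W)\nu(dx')$ is an estimator. Hardness therefore implies
$$e^{-6t}\ge\int\!\!\int_{B(x,2r)}\mathbb E_x\ell(x',W)\,\nu(dx')\,\nu(dx)\ge\delta^4e^{-4t}\int\Lambda_0(B(x,2r))\,\nu(dx).$$
By Markov's inequality, the set $G=\{x:\Lambda_0(B(x,2r))\le e^{-t}\}$ satisfies $\nu(G^c)\le\delta^{-4}e^{-t}\le\delta$.

Let $\Lambda$ be the restriction of $\Lambda_0$ to $G$. If $B(a,r)$ contains a point $x\in G$, then it lies in $B(x,2r)$. So $\Lambda(B(a,r))\le e^{-t}$ for every $a$.

*Approximation.* The random sum has mean $\int_Gp_x\,\nu(dx)$, which is within $\delta$ of $m$ in $L^1$. Split $p_x=p_x^0+p_x^1$, where $p_x^0(y)=p_x(y)\mathbf 1\{\ell(x,y)\le q(x)\}$. By the variance formula for Poisson sums,
$$\operatorname{var}\Big(\sum_{x\in\Xi}w(x)p^0_x(y)\Big)=\int_Gw(x)\,p_x^0(y)^2\,\nu(dx)\le\delta^2m(y)^2.$$
The expected $L^1$ deviation of this part from its mean is thus at most $\delta$. The other part is nonnegative with expected total mass at most $\delta$, so its expected deviation is at most $2\delta$. ∎

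Fix a smooth function $\chi$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$.

**Lemma S2.5.** *Let $nr_0^2\ge t_0$, and let $r_j=2^jr_0\le1$ for $j$ in a finite set of nonnegative integers. Let $\nu_j$ be $r_j$-hard priors concentrated on a Borel set $K$, and let $a_j\ge0$. There is $g\in\mathcal G_s$ such that every interval valid on $K$ satisfies*
$$\sum_ja_j\,P_{\nu_j}(|\mathcal C|\ge cr_j^s)\ge\frac{3\gamma}4\sum_ja_j.$$

*Proof.* Apply Lemma S2.4 to each $\nu_j$, obtaining $m_j$, $w_j$ and $\Lambda_j$. Take mutually independent Poisson processes $\Xi_j^+$ and $\Xi_j^-$ of intensity $\Lambda_j$. They are almost surely locally finite and contained in $K$.

Delete a point of scale $i$ if another point, of either sign and of some scale $j\ge i$, lies within distance $r_j$ of it. Points are counted with multiplicity. By Mecke's formula (Last and Penrose, 2017, Theorem 4.1), the expected weight deleted from any one process is at most $2\sum_je^{-nr_j^2}\le4\delta^5\le\delta$.

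Let $m_j^\pm=\sum w_j(x)p_x$, summed over the survivors in $\Xi_j^\pm$, and let $e_j^\pm=\|m_j^\pm-m_j\|_1$. Then $\mathbb Ee_j^\pm\le5\delta$. We can therefore fix a realisation, with finite total weights, such that
$$\sum_ja_j(e_j^++e_j^-)\le\frac\gamma4\sum_ja_j.\tag{S3}$$

Survivors of scales $i\le j$ are more than $r_j$ apart. Hence the summands of
$$g(y)=c_1\sum_j\ \sum_{\sigma=\pm}\ \sum_{\text{survivors }x\in\Xi_j^\sigma}\sigma\,r_j^s\,\chi\big(4\|y-x\|^2/r_j^2\big)$$
have disjoint supports. For $l\le k+1$, the $l$-th derivative of a summand has norm at most $Cc_1r_j^{s-l}$, with $C$ independent of $d$. Its $k$-th derivative thus has $(s-k)$-Hölder constant at most $2Cc_1$. Any two points meet at most two supports, and $r_j\le1$. It follows that $g\in\mathcal G_s$ for a small enough $c_1>0$.

At the survivors in $\Xi_j^\pm$, we have $g=\pm c_1r_j^s$. Let $\varphi^\pm(y)=\Pr(\pm c_1r_j^s\in\mathcal C\mid W=y)$. Validity at each survivor gives
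$$\int\{\varphi^\pm-(1-\alpha)\}\,m_j^\pm\ge0,$$
and therefore $\int\varphi^\pm m_j\ge1-\alpha-e_j^\pm$. Under $P_{\nu_j}$, the interval thus contains both values with probability at least $\gamma-e_j^+-e_j^-$. Now apply (S3). ∎

### S2.4. Completion of the Proof

**The Bayes risk.** Combine Lemmas S2.3 and S2.5, with $\nu_j=\pi(\cdot\mid H_j)$ and $a_j=\pi(H_j)r_j^s$. If $\pi(K)=1$, we obtain $g\in\mathcal G_s$ such that every interval valid on $K$ satisfies
$$\int\mathbb E_x|\mathcal C|\,\pi(dx)\ge c\,\mathsf B_{3n}(\pi)-Cn^{-s/2}.\tag{S4}$$

**The parametric term.** Let $g_\phi(x)=\frac12\sin(x_1+\phi)$, which belongs to $\mathcal G_s$, and let $u=\gamma/\sqrt n$. The laws $P_x$ and $P_{x+ue_1}$ are within $\gamma/2$ in total variation. A valid interval therefore satisfies
$$\mathbb E_x|\mathcal C|\ge\tfrac\gamma2\,|g_\phi(x+ue_1)-g_\phi(x)|.$$
For every $x$, the average of the right side over $\phi\in[0,2\pi]$ is at least $cn^{-1/2}$. Hence $\mathsf L_n(\pi)\ge cn^{-1/2}$.

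**The verification term.** Put $\lambda_0=\gamma/(4\sqrt d)$. For $0\le\lambda\le\lambda_0$, convexity of total variation and Pinsker's inequality give
$$\mathrm{TV}\big(P_{\pi*\mathcal N(0,\lambda I/n)},P_\pi\big)\le\lambda\sqrt{d/8}\le\gamma/8.\tag{S5}$$
Let $\nu=\pi*\mathcal N(0,\lambda_0I/n)$, $r^2=\min\{1,d\lambda_0/(8e^3n)\}$ and $t=nr^2$.

Under $\nu$, condition on $W$ and on the component drawn from $\pi$. The parameter is then Gaussian with covariance $vI$, where $v\ge\lambda_0/(2n)$. A ball of radius $2r$ has volume at most $(8\pi er^2/d)^{d/2}$, so its conditional probability is at most
$$\{8et/(d\lambda_0)\}^{d/2}\le e^{-d}\le e^{-6t}.$$
Thus $\nu$ is $r$-hard.

If $t\ge t_0$, Lemma S2.5 with one scale and (S5) give a target for which every valid interval has $P_\pi(|\mathcal C|\ge cr^s)\ge\gamma/2$. If $t<t_0$, then $r^s\le Cn^{-1/2}$, and the parametric bound applies. In both cases, $\mathsf L_n(\pi)\ge c\min(1,\sqrt d/n)^{s/2}$.

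Finally, $n^{-s/2}\le n^{-1/2}\le C\,\mathsf L_n(\pi)$, so the negative term in (S4) can be absorbed. The three bounds together prove the theorem. ∎

## S3. Theorem 4.3: Smooth Functionals on an Arbitrary Set

Take $\alpha=1/4$. Let $\pi$ be a finitely supported prior on $K$, and let $g$ be the target given by (S4) for its support. If an estimator $\widehat g$ has maximal risk $\mathsf R$ on $K$, then $[\widehat g\pm4\mathsf R]$ is valid on $K$ by Markov's inequality. Hence
$$8\mathsf R\ge c\,\mathsf B_{3n}(\pi)-Cn^{-s/2}.$$

The model is dominated, and the truncated loss extends continuously to the one-point compactification of the action space. The added action has loss one and is never useful. By the minimax theorem (Le Cam, 1986, Chapter 2), $\mathsf M_{3n}(K)$ is therefore the supremum of $\mathsf B_{3n}(\pi)$ over finitely supported priors on $K$. This proves the lower bound.

For the upper bound, clip the estimator of Algorithm 1 to $[-1,1]$. By (S1) and the Taylor bound, its risk is at most $7n^{-1/2}+2\,\mathbb E_x\min(\|a-x\|,1)^s$. Choose a nearly minimax pilot.

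Now let $K$ be convex with diameter at least $n^{-1/2}$. It contains points $x_0$ and $x_0+u/(2\sqrt n)$ with $\|u\|=1$. The two-point bound for $g(x)=\frac12\sin(u^\top(x-x_0))$ gives $\mathsf E_n(K)\ge cn^{-1/2}$.

Moreover, the map $W\mapsto x_0+(W-x_0)/\sqrt6$ turns sample size $n/2$ into $3n$ and keeps the mean in $K$. Hence $\mathsf M_{n/2}(K)\le6^{s/2}\,\mathsf M_{3n}(K)$, and the last claim follows. ∎

## S4. Theorem 4.4: All Regimes under a Gaussian Prior

The posterior is Gaussian with covariance $vI$, where $dv\asymp\min(\varepsilon^2,d/n)$. By Anderson's lemma, its mean is a Bayes estimator, so $\mathsf B_n(\pi_\varepsilon)\asymp\min(\varepsilon^2,d/n)^{s/2}$. If $s\le2$, the sum in the theorem is empty. If $d\le n$, then $\omega_j\le n^{-1/2}$ for all $j$, including $\omega_2=\sqrt d/n$. Theorem 4.2 settles both cases.

From now on, assume $s>2$ and $d>n$, so that $\omega_j$ increases with $j$.

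### S4.1. Upper Bound

If $\omega_2>1$, report $[-1,1]$. Otherwise, let $J$ be the largest $j\in\{3,\dots,k\}$ with $\omega_j\le\varepsilon^j$, and put $J=2$ if there is none.

Set $s'=\min(J+1,s)$, so that $\mathcal G_s\subseteq\mathcal G_{s'}$. Proposition 4.1, with smoothness $s'$ and pilot zero, gives expected length at most $C(\omega_J+\omega_2+\varepsilon^{s'})$. By the choice of $J$, each of these terms appears in the claimed rate.

### S4.2. Lower Bound

Theorem 4.2 supplies the terms $n^{-1/2}$ and $\varepsilon^s$. Since $d>n$, we may ignore any term that is $O(d^{-1/2})$. In particular, we may assume that $d$ is large. We use two observations.

- Suppose that two priors $\nu^\pm$ have marginals within $\gamma/8$ of $P_{\pi_\varepsilon}$ in total variation. Suppose also that $\nu^+(g<b+\eta)$ and $\nu^-(g>b)$ are at most $\gamma/8$. Then a valid interval has length at least $\eta$ with $P_{\pi_\varepsilon}$-probability at least $\gamma/2$.
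- Let $F(x)=A(x,\dots,x)$ for a $j$-linear form with $j\le k$ and $\|A\|\le C$. For small $c$, the function $cF(x)\chi(\|x\|^2/16)$ belongs to $\mathcal G_s$ and equals $cF$ on $B(0,2)$.

**The quadratic term.** Take $F(x)=\|x\|^2$, $r^2=(\gamma/4)\min(1,\omega_2)$, and
$$\nu^-=\pi_\varepsilon,\qquad\nu^+=\mathcal N(0,(\varepsilon^2+r^2)I/d).$$
The marginals are close enough by (S5). The two means of $F$ differ by $r^2$, and its standard deviations are at most $2/\sqrt d$. Unless $r^2=O(d^{-1/2})$, Chebyshev's inequality and the two observations give $\mathsf L_n(\pi_\varepsilon)\ge cr^2$.

**The term of degree $j\ge3$.** Assume $\varepsilon>0$. For a small constant $c_0$, put
$$p=\lfloor d/j\rfloor,\qquad\lambda=n\varepsilon^2/d\le1,\qquad\rho=c_0\min\{1,(d\lambda^j)^{-1/2}\}.$$
Then $\rho\varepsilon^j=c_0\min(\varepsilon^j,\omega_j)$. We may assume that $\rho\sqrt p$ is large, since otherwise this term is $O(d^{-1/2})$.

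Write $\Delta=\varepsilon u/\sqrt d$. Let $u_1,\dots,u_j\in\mathbb R^p$ be disjoint blocks of $u$, and put $\bar u_i=u_i/\|u_i\|$. Let $A$ be a $j$-linear form on $\mathbb R^p$ with iid standard normal coefficients. Under $\nu^\pm$, the coordinates outside the first block are iid standard normal, and
$$u_1=\pm\rho\,v+\sqrt{1-\rho^2}\,\xi,\qquad v=A(\cdot,\bar u_2,\dots,\bar u_j),$$
where $\xi$ is an independent standard normal vector.

*The target separates the two priors.* Take $F(\Delta)=p^{-1/2}A(\Delta_1,\dots,\Delta_j)$, where the $\Delta_i$ are the corresponding blocks. A union bound over nets of the unit spheres gives $\|A\|\le C\sqrt p$ with probability tending to one. Moreover,
$$F(\Delta)=\varepsilon^jd^{-j/2}p^{-1/2}\prod_{i\ge2}\|u_i\|\,\Big(\pm\rho\|v\|^2+\sqrt{1-\rho^2}\,v^\top\xi\Big).$$
After averaging over $A$, both $v$ and $u$ are standard normal. As $p$ and $\rho\sqrt p$ are large, we have $\|\Delta\|\le2$ and $\pm F(\Delta)\ge c\rho\varepsilon^j$ with probability as close to one as required.

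*The data do not separate them.* Put $b=\rho^2\lambda/(1+\lambda)\le1/2$. Given $v$, the standardised first block $Y_1$ of $W$ has law $\mathcal N(\pm\sqrt b\,v,(1-b)I)$. By Mehler's formula, its density with respect to the standard normal law is
$$\sum_\iota b^{|\iota|/2}h_\iota(\pm v)\,h_\iota(Y_1),$$
where the $h_\iota$ are the orthonormal Hermite polynomials on $\mathbb R^p$. The likelihood ratio $L^\pm=dP_{\nu^\pm}/dP_{\pi_\varepsilon}$ is the average of this expression over the posterior of $u_2,\dots,u_j$ given their own blocks of $W$.

Let $u$ and $u'$ be two independent draws from that posterior. Given these draws, and averaging over $A$, the vectors $v,v'$ are jointly Gaussian with coordinatewise correlation $q=\prod_{i\ge2}\bar u_i^\top\bar u_i'$. Therefore
$$\mathbb E_A\mathbb E_{\pi_\varepsilon}(L^\pm)^2=\mathbb E\sum_\iota(bq)^{|\iota|}=\mathbb E(1-bq)^{-p}\le\mathbb E\,e^{2pb|q|}.\tag{S6}$$

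The pairs $(u_i,u_i')$ are independent across $i$. Each consists of standard normal vectors with coordinatewise correlation $\lambda/(1+\lambda)$. Outside an event of probability $2e^{-cp}$, we have $\|u_i\|\le2\sqrt p$ and $\|u_i'\|\ge\sqrt p/2$. In that case,
$$|\bar u_i^\top\bar u_i'|\le4\lambda+2|N_i|/\sqrt p$$
for a standard normal $N_i$. Hence $\zeta_i=(|\bar u_i^\top\bar u_i'|-4\lambda)_+\in[0,1]$ satisfies $\mathbb Ee^{cp\zeta_i^2}\le C$ for a small enough $c$.

Since $j-1\ge2$, we have $|q|\le C\lambda^{j-1}+C\sum_i\zeta_i^2$, and so
$$2pb|q|\le Cc_0^2\Big(1+p\sum_i\zeta_i^2\Big).$$
For small $c_0$, Jensen's inequality bounds (S6) by $e^{Cc_0^2}$. The expected total variation distances can thus be made as small as required by the choice of $c_0$.

By Markov's inequality, a single realisation of $A$ satisfies the norm bound, the separation of $F$, and the total variation bounds for both signs. The two observations then give $\mathsf L_n(\pi_\varepsilon)\ge c\min(\varepsilon^j,\omega_j)$. The number of terms depends only on $s$, which completes the proof. ∎
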